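\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sk}{\mathsf{k}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sd}{sd}

\title{Distribution-Free Matching of Noisy Samples\\ with Marked Distance Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
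Guarantees for efficiently matching two noisy distance matrices usually rest on a model for the entries, such as independent edges, Gaussian points, or well separated population profiles. We show that independent sampling of the $n$ points can replace such a model. We mark each point by its eccentricity and compare Fourier coefficients of the marked distance profiles. Suppose that both spaces are bounded, that no $\delta$-neighborhood in the $L^2$ distance between rows contains more than $\kappa$ sample points on average, and that the errors, otherwise arbitrarily dependent, preserve eccentricities at the scale $n^{-1/2}$. If $\kappa/\delta$ is polylogarithmic in $n$, the procedure tolerates errors of inverse polylogarithmic size, matches all but a vanishing fraction of the points to within $\delta$, and runs in time nearly linear in the input. A second result needs no separation. For every bounded metric measure space and every fixed level of independent Gaussian errors, a matching with arbitrarily small constant distortion can be found in time $n^{O(\log\log n)}$, against the $n^{O(\log n)}$ known for arbitrary inputs. Both results hold for all bounded symmetric kernels.
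\end{abstract}

\section{Introduction}

Many matching problems provide only the pairwise distances within each of two point clouds. The natural estimator solves a quadratic assignment problem, or its Gromov-Wasserstein (GW) relaxation \cite{memoli}, and is intractable in general. A popular substitute compares points through their distance profiles, that is, the distributions of their distances to the other points.

Hur and Khoo \cite{hk} proved robustness guarantees for this substitute, assuming that the errors are smaller than the gaps between the clean profiles. These gaps can be tiny. In a sample of size $n$ from a homogeneous space of diameter one, all profiles agree up to $O(\sqrt{\log n/n})$. For random graphs, Ding, Ma, Wu and Xu \cite{dmwx} showed that degree profiles tolerate inverse polylogarithmic noise, far more than such gaps suggest. As Hur and Khoo point out, that analysis requires independent entries, and distances are not independent. This raises the question of whether profile matching has a comparable guarantee on a general metric measure space.

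Existing results treat particular distributions. Degree profiles work for inhomogeneous graphs with independent edges \cite{dfw}. Constant noise can be handled in polynomial time for Erd\H{o}s-R\'enyi graphs \cite{mrt,mwxy} and Wigner matrices \cite{dl}. Gaussian point clouds under an unknown rotation are treated in \cite{wwxy,gl,nsx}, and random geometric graphs in \cite{hjll}. The smoothed analyses \cite{grs,akm} start from an arbitrary graph, but they perturb its edges independently and concern exact isomorphism. For arbitrary bounded matrices, Arora, Frieze and Kaplan \cite{afk} find an assignment within an additive $\eps$ of the optimal normalized distortion in time $n^{O(\log n/\eps^2)}$.

We prove two guarantees in which the space is arbitrary and the points are sampled independently.
\begin{itemize}
\item Theorem \ref{thm:main} reaches inverse polylogarithmic noise in nearly linear time. It assumes that the sample points are separated at an inverse polylogarithmic scale, up to polylogarithmic multiplicity, and that the errors do not bias the eccentricities. The population profiles may all coincide.
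\item Theorem \ref{thm:all} allows every bounded space and every fixed level of independent Gaussian errors. It finds an assignment of distortion at most $\eps$ in time $n^{O(\log\log n)}$.
\end{itemize}
To our knowledge, neither was known without a model for the space. In the special models listed above, the specialized algorithms tolerate more noise in polynomial time than ours do.

The statistic in Theorem \ref{thm:main} is a Fourier version of the degree profile of \cite{dmwx}; periodic functions of the degrees also appear in \cite{dfw}. What is new is the analysis. Removing a sample point changes a marked profile directly, and also indirectly through the marks of all other points, so the two effects might cancel. We show that their sum is $(I+\ii\omega M/\sqrt n)u$, where $u$ is the direct effect and $M$ is the distance matrix. Since $M$ is symmetric, cancellation is impossible, whatever the space. Theorem \ref{thm:all} uses profiles with several reference points, as in the hierarchy of Hur, Khoo and Wang \cite{hkw}, and compares them by a kernel mean embedding \cite{gretton}.

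\paragraph{Organization} Section \ref{sec:found} introduces the model and the marked profiles. Section \ref{sec:main} gives the algorithms and their guarantees, and Section \ref{sec:app} gives applications. Proofs and supporting lemmas are in Appendices \ref{sec:proofs} and \ref{sec:lemmas}.

\paragraph{Notation} We write $[n]=\{1,\dots,n\}$ and $\ii=\sqrt{-1}$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The letter $C$ denotes absolute constants that may change from line to line. Running times count arithmetic operations and evaluations of elementary functions.

\section{Foundations: Coupled Samples and Marked Profiles}
\label{sec:found}

\subsection{Background: Coupled Samples}

\begin{definition}
Let $(\mathcal Z,\gamma)$ be a probability space, and let $a,b\colon\mathcal Z^2\to[-1,1]$ be symmetric and measurable. A coupled sample is a pair of $n\times n$ matrices
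\[
A_{ij}=a(Z_i,Z_j),\qquad B_{\pi^*(i)\pi^*(j)}=b(Z_i,Z_j),
\]
where $Z_1,\dots,Z_n$ are i.i.d.\ from $\gamma$ and $\pi^*$ is an unknown permutation. Only $A$ and $B$ are observed.
\end{definition}

Below, $Z$ and $Z'$ are further independent points with law $\gamma$. The eccentricity and the row distance of $a$ are
\[
\bar a(z)=\E\,a(z,Z),\qquad \rho_a(z,z')=\bigl(\E\,(a(z,Z)-a(z',Z))^2\bigr)^{1/2},
\]
and likewise for $b$. The row distance measures how well the rest of the space tells two points apart. It compares distances to the same point $Z$, so it can be large when all distance profiles are equal.

\begin{example}[Metric Measure Spaces]
Let $(\mathcal X,d_{\mathcal X},\mu)$ and $(\mathcal Y,d_{\mathcal Y},\nu)$ have diameter at most one. Take $\mathcal Z=\mathcal X\times\mathcal Y$, a coupling $\gamma$ of $\mu$ and $\nu$, and $a=d_{\mathcal X}$, $b=d_{\mathcal Y}$. Then $\bar a$ is the mean of the distance profile, and $\E(a-b)(Z,Z')^2$ is the order-two GW objective of $\gamma$.
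\end{example}

\subsection{Marked Distance Profiles}

The ordinary profile may contain too little information. If a metric takes two nonzero values, a profile is just a degree. In a sample from a regular graph, it takes only $O(\sqrt{n\log n})$ different values with high probability. We therefore record, together with each distance, the empirical eccentricity of its other endpoint.

\begin{definition}
The mark of $k\in[n]$ is $D^A_k=n^{-1/2}\sum_{l=1}^nA_{kl}$. The marked distance profile of $i$ is the empirical distribution of $(A_{ik},D^A_k)_{k\in[n]}$. Its coefficient at frequency $\omega$ is
\begin{equation}\label{eq:S}
S^A_i(\omega)=\frac1{\sqrt n}\sum_{k=1}^nA_{ik}\,e^{\ii\omega D^A_k}.
\end{equation}
\end{definition}

At high frequencies, points that are far apart in $\rho_a$ have almost uncorrelated phases. The population part of \eqref{eq:S} then cancels. What remains is a sampling fluctuation, which the two clouds share.

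\section{Marked Profile Matching and Its Theoretical Guarantees}
\label{sec:main}

\subsection{Matching Separated Points in Nearly Linear Time}

\begin{algorithm}[h]
\caption{Marked Distance Profile Matching}\label{alg:one}
\begin{algorithmic}[1]
\REQUIRE Matrices $A,B$ and an integer $L$.
\STATE Set $K=L^6$ and $\omega_r=(K+r)L^2$ for $r\in[K]$.
\STATE Compute $S^A_i=(S^A_i(\omega_r))_{r\in[K]}$ and $S^B_i=(S^B_i(\omega_r))_{r\in[K]}$ for all $i$.
\RETURN $\hat\pi(i)=\argmin_{j\in[n]}\|S^A_i-S^B_j\|$ for $i\in[n]$.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:one} takes time $O(n^2L^6)$ and needs no seeds. We analyze it under the following conditions.

\begin{assumption}\label{ass}
The parameters $\delta\in(0,1]$, $\kappa\ge1$ and $\sigma>0$ satisfy:
\begin{itemize}
\item[(S)] For every $z$, $\ \P(\rho_a(z,Z)<\delta)\le\kappa/n$ and $\P(\rho_b(z,Z)<\delta)\le\kappa/n$.
\item[(N)] $\E\,(a-b)(Z,Z')^2\le\sigma^2$ and $\E\min\{1,\,n(\bar a(Z)-\bar b(Z))^2\}\le\sigma^2$.
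\end{itemize}
\end{assumption}

Condition (S) says that a $\delta$-neighborhood contains at most $\kappa$ sample points on average. The first part of (N) bounds the GW distortion, and the second says that the errors are nearly unbiased along most rows. The space may depend on $n$.

\begin{theorem}\label{thm:main}
There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$ and $\eta\in(0,1]$, and suppose that Assumption \ref{ass} holds with
\begin{equation}\label{eq:cond}
L:=\Bigl\lceil\frac{\kappa\log n}{\delta\eta}\Bigr\rceil\le n^{1/200}\qquad\text{and}\qquad\sigma\le L^{-50}.
\end{equation}
Then, with probability at least $1-\eta$, the output of Algorithm \ref{alg:one} satisfies
\[
\rho_a\bigl(Z_i,\,Z_{(\pi^*)^{-1}(\hat\pi(i))}\bigr)<\delta
\]
for all but at most $\eta n$ indices $i$.
\end{theorem}

When $\kappa$, $1/\delta$ and $1/\eta$ are polylogarithmic in $n$, the admissible noise is inverse polylogarithmic and the running time is $n^2\,\mathrm{polylog}(n)$. We have not optimized the exponents. One refinement step gives exact recovery.

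\begin{corollary}\label{cor:exact}
In Theorem \ref{thm:main}, suppose also that
\[
\eta\le\delta^2/400,\qquad \P(\rho_a(Z,Z')<\delta)\le\eta/n^2,\qquad \sup_z\E\,(a-b)(z,Z)^2\le\delta^2/100.
\]
Draw $L^5$ indices $k$ independently and uniformly. Let $\tilde\pi(i)$ be the index $j$ minimizing the sum of $(A_{ik}-B_{j\hat\pi(k)})^2$ over these $k$. Then $\P(\tilde\pi=\pi^*)\ge1-3\eta$.
\end{corollary}

The theorem also covers randomness attached to individual entries. Let $U_{ij}=U_{ji}$ be i.i.d.\ and independent of the points. For $i\ne j$, observe
\[
A_{ij}=\alpha(Z_i,Z_j,U_{ij}),\qquad B_{\pi^*(i)\pi^*(j)}=\beta(Z_i,Z_j,U_{ij}),
\]
with zero diagonals. Here $\alpha,\beta$ take values in $[-1,1]$ and are symmetric in their first two arguments. Put
\[
\bar\alpha(z)=\E\,\alpha(z,Z,U),\qquad \rho_\alpha(z,z')^2=\E\,(\alpha(z,Z,U)-\alpha(z',Z,U'))^2,
\]
with $U,U'$ independent. Read Assumption \ref{ass} with these quantities and with $\E(\alpha-\beta)(Z,Z',U)^2$.

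\begin{corollary}\label{cor:edge}
Suppose that $n,\delta,\kappa,\eta,\sigma$ are as in Theorem \ref{thm:main}, and that $\alpha,\beta$ satisfy (S) and (N) with parameters $(2\delta,\kappa/2,\sigma/2)$. With probability at least $1-\eta$, Algorithm \ref{alg:one} matches all but $\eta n$ points either correctly or to a point at $\rho_\alpha$-distance less than $2\delta$.
\end{corollary}

\subsection{Matching Arbitrary Spaces at Any Noise Level}

We now drop (S) and allow large errors. Let $M_{ij}=a(Z_i,Z_j)$ and observe, for $i<j$,
\begin{equation}\label{eq:gauss}
A_{ij}=M_{ij}+\sigma\xi_{ij},\qquad B_{\pi^*(i)\pi^*(j)}=M_{ij}+\sigma\zeta_{ij}.
\end{equation}
The $\xi_{ij},\zeta_{ij}$ are independent standard Gaussians, $\sigma$ is known, and both matrices are symmetric with zero diagonal. Without separation, $\pi^*$ need not be identifiable. We measure a permutation $\pi$ by its distortion on the clean distances,
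\[
\Delta(\pi)=\frac1{n^2}\sum_{i\ne j}\bigl(M_{ij}-M_{\pi'(i)\pi'(j)}\bigr)^2,\qquad\pi'=(\pi^*)^{-1}\circ\pi .
\]

Algorithm \ref{alg:two} marks each point by its noisy distances to $s$ anchors. For $\eps\in(0,1)$, set
\[
\delta^2=\frac{\eps}{40},\quad \chi=e^{-\sigma^2},\quad\lambda=\frac{\delta^2\chi^2}{200},\quad s=\Bigl\lceil\frac{100\log\log n}{\lambda\delta^2}\Bigr\rceil,\quad\tau=\frac1{\log^3n},\quad J=\lceil n^{1/4}\rceil.
\]
For $\ell,\ell'\in\R^s$, define
\[
\sk(\ell,\ell')=\prod_{v=1}^s\Bigl(1-\lambda+\frac\lambda\chi\cos(\ell_v-\ell'_v)\Bigr)=\langle\Phi(\ell),\Phi(\ell')\rangle,
\]
where $\Phi(\ell)=\bigotimes_v\bigl(\sqrt{1-\lambda},\sqrt{\lambda/\chi}\cos\ell_v,\sqrt{\lambda/\chi}\sin\ell_v\bigr)\in\R^{3^s}$.

\begin{algorithm}[h]
\caption{Anchored Distance Profile Matching by Assignment}\label{alg:two}
\begin{algorithmic}[1]
\REQUIRE Matrices $A,B$ and parameters $\sigma,\eps$.
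\STATE Set $\ell^A_k=(A_{vk})_{v\in[s]}$ and $\hat f(\ell)=J^{-1}\sum_{k=s+1}^{s+J}\sk(\ell,\ell^A_k)^2$.
\STATE Set $w=1\{\hat f\le\tau\}$ and $\Psi=(w\Phi,\,n^{-1/4}\Phi)$.
\FOR{each injection $\iota\colon[s]\to[n]$}
\STATE Set $\ell^B_k=(B_{\iota(v)k})_{v\in[s]}$ and $\mathrm{cost}(i,j)=\frac1n\bigl\|\sum_kA_{ik}\Psi(\ell^A_k)-\sum_kB_{jk}\Psi(\ell^B_k)\bigr\|^2$.
\STATE Extend $\iota$ to a permutation $\pi_\iota$ minimizing $\sum_{i>s}\mathrm{cost}(i,\pi(i))$.
\ENDFOR
\RETURN the $\hat\pi$ among the $\pi_\iota$ that minimizes $\sum_{i\ne j}(A_{ij}-B_{\pi(i)\pi(j)})^2$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:all}
Fix $\sigma>0$ and $\eps\in(0,1)$. Under \eqref{eq:gauss}, Algorithm \ref{alg:two} runs in time $n^{O_{\sigma,\eps}(\log\log n)}$, and
\[
\P(\Delta(\hat\pi)\le\eps)\to1\qquad\text{as }n\to\infty,
\]
uniformly over all probability spaces and all symmetric measurable kernels with $|a|\le1$.
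\end{theorem}

The two blocks of $\Psi$ have different roles. The first detects shared sampling fluctuations among points with rare marks. The second detects differences of means among points with common marks.

\section{Applications}
\label{sec:app}

\begin{example}[Homogeneous Spaces]
Suppose that all points of both spaces have the same eccentricity, as for two copies of a sphere, a compact group with an invariant metric, or a vertex-transitive graph. The second part of (N) is then automatic. Under (S) and \eqref{eq:cond}, Theorem \ref{thm:main} applies to every coupling with GW objective at most $L^{-100}$.
\end{example}

\begin{example}[Samples of an Arbitrary Graph]
Take any graph on $N\ge n$ vertices in which every two neighborhoods differ in at least $\delta_0^2N$ places, with $\delta_0$ fixed. Sample $n$ vertices with replacement. Observe two copies of the induced graph, with each entry flipped independently with probability $q\le1/4$. Distinct vertices have $\rho_\alpha\ge(1-2q)\delta_0$, the eccentricities agree, and $\E(\alpha-\beta)^2\le2q$. Apply Corollary \ref{cor:edge} with $\delta=\delta_0/4$, $\kappa=2$ and $\eta=1/\log n$. If $q\le(\log n)^{-C}$, then with probability $1-o(1)$ all but $o(n)$ points are matched to a copy of the same vertex. The graph may be strongly regular or have any automorphism group.
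\end{example}

\begin{example}[Non-Gaussian Clouds under a Rotation]
Let $X,\xi\in\R^d$ be independent and centered, with identity covariance, norms $O(\sqrt d)$, and sub-Gaussian variance proxies $O(1)$. Let $Y=Q(X+\sigma\xi)$ for an unknown orthogonal $Q$ and $\sigma\le1$. Suppose that every ball of radius $\delta_0\sqrt d$ has $X$-probability at most $1/n$, with $\delta_0$ fixed. By independence, the same holds for $Y$.

Let $a$ and $b$ be the inner products divided by $T=C_1\sqrt{d\log n}$ and clipped to $[-1,1]$. For large $C_1$, clipping changes every row by at most $n^{-10}$ in $L^2$. Before clipping, rows have mean zero, row distances are at least the Euclidean distances divided by $T$, and the mean squared error is $(2\sigma^2+\sigma^4)d/T^2$. So Assumption \ref{ass} holds with $\kappa=1$, $\delta=\delta_0/(2C_1\sqrt{\log n})$ and error level $\sigma+n^{-9}$. Theorem \ref{thm:main} therefore applies for $\sigma\le(\log n)^{-C}$, with no further condition on the law of $X$. The origin must be known.
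\end{example}

\section{Conclusion}

Independent sampling of the points supplies enough randomness for profile matching, even though the entries of the distance matrix are dependent. The main question left open is whether polynomial time is possible in the setting of Theorem \ref{thm:all}. Theorem \ref{thm:main} does not answer it, because it needs both separation and vanishing noise. Its unbiasedness condition is also a real restriction. It generally fails for raw Euclidean distances with an uneven density and for the arbitrary outlier components of \cite{hk}, so our results do not contain theirs.

\appendix
\section{Proofs}
\label{sec:proofs}

Throughout, $\pi^*$ is the identity, without loss of generality, and $n$ is sufficiently large.

\subsection{Proof of Theorem \ref{thm:main}}

We repeatedly use $L\ge\log n$, $\ \delta,\eta\ge(\log n)/L$, and $n\ge L^{200}$. Put
\[
\omega_*=2L^8,\qquad\theta=L^{-56},\qquad\eps=L^{-34}.
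\]
All frequencies lie in $[\omega_*/2,\omega_*]$, and distinct frequencies differ by at least $L^2$. By Lemma \ref{lem:stable},
\begin{equation}\label{eq:true}
\E\|S^A_i-S^B_i\|^2\le CKL\omega_*^2(\sigma^2+1/n)\le C\eps^2/L^2 .
\end{equation}
It remains to show that points far apart in $\rho_a$ have different vectors $S^A_i$.

\paragraph{Step 1: Expansion under deletion}
Let $m=\lceil\theta n\rceil$ and $N=n+m$. Draw a parent sample $Z_1,\dots,Z_N$ and an independent uniform $m$-subset $F\subset[N]$. We realize the observed sample as $(Z_k)_{k\notin F}$. Let $M=(a(Z_k,Z_l))_{k,l\le N}$ and
\[
D_k=\frac1{\sqrt n}\Bigl(\sum_{l\le N}M_{kl}-m\bar a(Z_k)\Bigr),\qquad G_k=-\frac1{\sqrt n}\sum_{l\in F}\bigl(M_{kl}-\bar a(Z_k)\bigr).
\]
The observed marks are $D^A_k=D_k+G_k$. Define vectors in $\C^N$ by
\[
u_{ik}(\omega)=M_{ik}e^{\ii\omega D_k},\qquad V_i(\omega)=\bigl(I+\ii\omega M/\sqrt n\bigr)u_i(\omega).
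\]
For $i\notin F$ we have $S_i^A(\omega)=n^{-1/2}\sum_{k\notin F}u_{ik}e^{\ii\omega G_k}$. Adding and subtracting the terms with $k\in F$ gives
\begin{equation}\label{eq:expand}
S^A_i(\omega)=c_i(\omega)-\frac1{\sqrt n}\sum_{l\in F}V_{il}(\omega)+R_i(\omega),
\end{equation}
where
\begin{align*}
c_i(\omega)&=\frac1{\sqrt n}\sum_{k\le N}u_{ik}\Bigl(1+\frac{\ii\omega m}{\sqrt n}\bar a(Z_k)\Bigr),\\
R_i(\omega)&=\frac1{\sqrt n}\sum_{k\notin F}u_{ik}\bigl(e^{\ii\omega G_k}-1-\ii\omega G_k\bigr)-\frac{\ii\omega}{\sqrt n}\sum_{k\in F}u_{ik}G_k .
\end{align*}
Note that $c_i$ and $V_i$ depend only on the parent sample. We write $c_i,V_{il},R_i\in\C^K$ for the vectors of values at $\omega_1,\dots,\omega_K$.

\paragraph{Step 2: Second moments}
By Hoeffding's inequality, $\max_k|G_k|\le8\sqrt{\theta\log n}$ with probability at least $1-n^{-9}$. Let $\tilde R_i$ be $R_i$ with each $G_k$ replaced by zero when it exceeds this bound. Given $F$, the variable $G_k$ is a function of $Z_k$ and $(Z_l)_{l\in F}$. Lemma \ref{lem:sum} with $T=F\cup\{i\}$ therefore gives
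\begin{equation}\label{eq:rem}
\E\|\tilde R_i\|^2\le CKL\,\omega_*^4\,\theta^2\log^2n\le CL^{41}\theta^2\le C\eps^2/L^2 .
\end{equation}
The same lemma with $T=\{i,l\}$ gives $\E|(Mu_i)_l|^2\le8Ln$, so $\E\|V_{il}\|^2\le CL^{23}$. Call $i$ \emph{regular} if
\[
\frac1N\sum_{l\le N}\|V_{il}\|^2\le L^{25}.
\]
This depends only on the parent sample and fails with probability at most $C/L^2$.

Next, let
\[
Q=\frac1{N^2}\sum_{k,l}\Bigl|\sum_re^{\ii\omega_r(D_k-D_l)}\Bigr|^2=\sum_{r,r'}\Bigl|\frac1N\sum_ke^{\ii(\omega_r-\omega_{r'})D_k}\Bigr|^2 .
\]
Lemma \ref{lem:sum} gives $\E Q\le K+4K^2L/N\le2K$. Call a pair $i,j$ \emph{far} if $\rho_a(Z_i,Z_j)\ge\delta$. By Markov's and Hoeffding's inequalities, the parent sample satisfies
\begin{equation}\label{eq:parent}
Q\le KL,\qquad\frac1N\sum_k(M_{ik}-M_{jk})^2\ge\frac{\delta^2}2\quad\text{for all far pairs,}
\end{equation}
with probability at least $1-3/L$.

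\paragraph{Step 3: The linear term is nondegenerate}
This step is deterministic. Fix a parent sample satisfying \eqref{eq:parent} and a far pair of regular indices $i,j$. Let $g_k=M_{ik}-M_{jk}$, and define
\[
U=(g_ke^{\ii\omega_rD_k})_{k,r}\in\C^{N\times K},\qquad W=\operatorname{diag}(\omega_r),\qquad V=U+\ii MUW/\sqrt n .
\]
The $l$th row of $V$ is $V_{l\cdot}=V_{il}-V_{jl}$. The Gram matrix $\Gamma=U^*U/N$ has diagonal entries at least $\delta^2/2$. Since $|g_k|\le2$,
\[
\|\Gamma\|_F^2=N^{-2}\|UU^*\|_F^2\le16Q\le16KL .
\]
The matrix $U^*MU$ is Hermitian, so for every $t\in\C^K$,
\begin{equation}\label{eq:key}
\frac1N\operatorname{Re}\,(Ut)^*VW^{-1}t=t^*Ht,\qquad H:=\tfrac12\bigl(\Gamma W^{-1}+W^{-1}\Gamma\bigr).
\end{equation}
The indirect effect has disappeared from the right-hand side.

We have $\operatorname{tr}H\ge K\delta^2/(2\omega_*)$ and $\|H\|_F\le8\sqrt{KL}/\omega_*$. If $p$ eigenvalues of $H$ are at least $\delta^2/(4\omega_*)$, then
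\[
\operatorname{tr}H\le\sqrt p\,\|H\|_F+K\delta^2/(4\omega_*).
\]
Hence $p\ge\delta^4K/(1024L)\ge L$. Choose a complex subspace $E$ of dimension $L$ on which $t^*Ht\ge\delta^2\|t\|^2/(4\omega_*)$.

Let $T=\{l:\|V_{l\cdot}\|\le L^{50}\}$. Regularity gives $N^{-1}\sum_l\|V_{l\cdot}\|^2\le4L^{25}$, and so $N^{-1}\sum_{l\notin T}\|V_{l\cdot}\|\le4L^{-25}$. Take $t\in E$ and $x=W^{-1}t$. Then $|(Ut)_l|\le2\sqrt K\|t\|$ and $\|x\|\le2\|t\|/\omega_*\le\|t\|$. The indices outside $T$ thus contribute at most $8L^{-22}\|t\|^2$ to \eqref{eq:key}, which is less than half of the lower bound. By the Cauchy-Schwarz inequality,
\[
\frac1N\sum_{l\in T}|(Vx)_l|^2\ge\frac1{4K}\Bigl(\frac{\delta^2}{8\omega_*}\Bigr)^2\|t\|^2\ge\frac{\delta^4}{1024K}\|x\|^2\ge L^{-10}\|x\|^2 .
\]

Consider the real quadratic form $q(x)=N^{-1}\sum_{l\in T}(\operatorname{Re}(Vx)_l)^2$ on $W^{-1}E$, a space of real dimension $2L$. It satisfies $q(x)+q(\ii x)\ge L^{-10}\|x\|^2$. At most $L$ of its eigenvalues are below $L^{-10}/2$, for otherwise their eigenspace would contain both $x$ and $\ii x$ for some $x\ne0$. So there are $x_1,\dots,x_L$, orthonormal over $\R$, on whose real span $q(x)\ge L^{-10}\|x\|^2/2$.

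Define the real-linear contraction $\Pi\colon\C^K\to\R^L$ by $\Pi y=(\operatorname{Re}\sum_ry_rx_{p,r})_{p\le L}$, and put $v_l=\Pi V_{l\cdot}/\sqrt n$. We have shown that
\begin{equation}\label{eq:frame}
\|v_l\|\le L^{-50}\ \ (l\in T),\qquad\sum_{l\in T}\langle t,v_l\rangle^2\ge\tfrac12L^{-10}\|t\|^2\ \ (t\in\R^L).
\end{equation}

\paragraph{Step 4: Anti-concentration}
Condition on the parent sample, so that only $F$ is random. We have $m/N\ge\theta/2$ and $\eps=\sqrt\theta L^{-6}$. Lemma \ref{lem:ball} and \eqref{eq:frame} give
\[
\P\Bigl(\Bigl\|c_i-c_j-\frac1{\sqrt n}\sum_{l\in F}V_{l\cdot}\Bigr\|\le\eps\Bigr)\le(N+1)(C/L)^L\le n^{-8}.
\]
Take a union bound over all far pairs of regular indices.

Call $i\notin F$ \emph{good} if it is regular, $\|\tilde R_i\|\le\eps/4$ and $\|S^A_i-S^B_i\|\le\eps/8$. Call it \emph{bad} otherwise. By \eqref{eq:true}, \eqref{eq:rem} and Step 2, the expected number of bad indices is at most $Cn/L^2$. By \eqref{eq:expand}, with probability at least $1-4/L$,
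\begin{equation}\label{eq:sep}
\|S^A_i-S^A_j\|>\eps/2\qquad\text{for every far pair of good indices.}
\end{equation}

\paragraph{Step 5: Matching}
By (S) and Chernoff's bound, with probability at least $1-n^{-9}$, each sample point has at most $C\kappa\log n\le C\eta L$ sample points at $\rho_a$-distance less than $\delta$. Suppose that this and \eqref{eq:sep} hold.

Let $i$ be good and $j=\hat\pi(i)$, so that $\|S^A_i-S^B_j\|\le\eps/8$. If $j$ is good, then $\|S^A_i-S^A_j\|\le\eps/4$, and \eqref{eq:sep} gives $\rho_a(Z_i,Z_j)<\delta$. If $j$ is bad, any two good indices sent to $j$ have vectors $S^A$ within $\eps/4$ of each other. They are therefore not far, so at most $C\eta L$ good indices are sent to $j$.

The number of indices violating the conclusion is thus at most $C\eta L$ times the number of bad indices. By Markov's inequality, this exceeds $\eta n$ with probability at most $C/L$. The total failure probability is at most $C/L\le C\eta/\log n\le\eta$. \qed

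\subsection{Proof of Corollary \ref{cor:exact}}

With probability at least $1-2\eta$, no two sample points are at $\rho_a$-distance less than $\delta$, and $\hat\pi(k)=k$ for all but $\eta n$ indices. The $L^2(\gamma)$ distance between $a(Z_i,\cdot)$ and $b(Z_j,\cdot)$ is then at most $\delta/10$ if $i=j$, and at least $9\delta/10$ otherwise.

By Hoeffding's inequality, with probability at least $1-n^{-5}$ all these distances are within $\delta/100$ of their empirical versions $(n^{-1}\sum_k(A_{ik}-B_{jk})^2)^{1/2}$. Replacing $B_{jk}$ by $B_{j\hat\pi(k)}$ changes each by at most $2\sqrt\eta\le\delta/10$. Restricting to $L^5$ random indices changes all their squares by at most $\delta^2/100$, again with probability at least $1-n^{-5}$. So $j=i$ is the unique minimizer for every $i$. \qed

\subsection{Proof of Corollary \ref{cor:edge}}

Fix $n$. Draw $P$ points $Z_p$ and all the variables $U_{pq}$. These define kernels $a_P(p,q)=\alpha(Z_p,Z_q,U_{pq})$ and $b_P(p,q)=\beta(Z_p,Z_q,U_{pq})$, with zero diagonals, on $[P]$ with the uniform measure.

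Let $P\to\infty$. By Hoeffding's inequality and a union bound, the following hold in probability, for both kernels:
\begin{itemize}
\item $\rho_{a_P}(p,q)-\rho_\alpha(Z_p,Z_q)\to0$, uniformly over $p\ne q$;
\item $\bar a_P(p)-\bar\alpha(Z_p)\to0$, uniformly over $p$;
\item the fraction of $q$ with $\rho_\alpha(Z_p,Z_q)<2\delta$ is at most $\kappa/(2n)+o(1)$, uniformly over $p$.
\end{itemize}
The two averages in (N) also converge to their population values. Hence $(a_P,b_P)$ satisfies Assumption \ref{ass} with parameters $(\delta,\kappa,\sigma)$, with probability tending to one. A sample of $n$ indices from $[P]$ has no repetition with probability tending to one, and it then has the law in the statement. Apply Theorem \ref{thm:main} and pass to the limit. \qed

\subsection{Proof of Theorem \ref{thm:all}}

There are at most $n^s$ iterations, each taking polynomial time. This gives the running time.

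In this proof, $\mathsf P$ denotes any fixed power of $\log n$. This power, the constants, and the $o(1)$ terms depend on $\sigma$ and $\eps$ only. We first study the iteration in which $\iota$ is the identity, and write $\pi=\pi_\iota$.

\paragraph{Step 1: The marks}
Condition on the anchors $Z_1,\dots,Z_s$. The mark of a point $z$ is $\ell(z)=(a(Z_v,z)+\sigma\xi_v)_{v\le s}$, with fresh Gaussian noise. Note that $\|\Phi\|\le\mathsf P$. Let $\phi(z)=\E\,\Phi(\ell(z))$. Since $\E\cos(y+\sigma\xi-\sigma\xi')=\chi\cos y$,
\[
\bar\sk(z,z'):=\langle\phi(z),\phi(z')\rangle=\prod_{v\le s}\bigl(1-\lambda+\lambda\cos(a(Z_v,z)-a(Z_v,z'))\bigr)\in[0,1].
\]
In particular, $\|\phi(z)\|=1$. With independent noises, each factor of $\sk(\ell(z),\ell(z'))$ has mean at least $1/2$ and variance at most $\lambda^2/\chi^2$. Therefore
\begin{equation}\label{eq:Lam}
\E\,\sk(\ell(z),\ell(z'))^2\le\Lambda\,\bar\sk(z,z'),\qquad\Lambda:=(1+4\lambda^2/\chi^2)^s\le\mathsf P.
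\end{equation}

Let $f(\ell)=\E\,\sk(\ell,\ell(Z))^2$. The function $\sk^2$ is a trigonometric polynomial in $\ell-\ell'$, with at most $5^s$ terms and coefficients bounded by $\mathsf P$. Hoeffding's inequality for each term gives $\sup_\ell|\hat f-f|\le\mathsf Pn^{-1/8}\le\tau/2$, with probability $1-o(1)$.

Condition also on $Z_{s+1},\dots,Z_{s+J}$ and their marks in $A$, and assume this bound. Then $w$ is a fixed function, and $w=1$ implies $f\le3\tau/2$. For independent copies $\ell,\ell'$ of $\ell(Z)$,
\begin{equation}\label{eq:HS}
\|\E\,\Psi(\ell)\Psi(\ell)^\top\|_F^2=\E\langle\Psi(\ell),\Psi(\ell')\rangle^2\le2\,\E[w(\ell)f(\ell)]+\mathsf P/n\le4\tau .
\end{equation}
Write $\psi(z)=\E\,\Psi(\ell(z))=(\phi_w(z),n^{-1/4}\phi(z))$.

\paragraph{Step 2: The assignment costs}
Fix $i,j>s$, condition on $Z_i,Z_j$, and let $g=a(Z_i,\cdot)-a(Z_j,\cdot)$. For $k\notin[s+J]\cup\{i,j\}$, the vectors
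\[
V_k=A_{ik}\Psi(\ell^A_k)-B_{jk}\Psi(\ell^B_k)
\]
are i.i.d. Given $Z_k$, the four noises in $V_k$ are independent. Hence
\[
\mathbf m:=\E V_k=\int g\psi\dd\gamma,\qquad\E\|V_k\|^2=r_i+r_j+\int g^2\|\psi\|^2\dd\gamma,
\]
where $r_i=\E[A_{ik}^2\|\Psi(\ell^A_k)\|^2]-\int a(Z_i,\cdot)^2\|\psi\|^2\dd\gamma$ does not depend on $j$.

The covariance $\Sigma$ of $V_k$ satisfies $\Sigma\preceq4(1+\sigma^2)\E\,\Psi\Psi^\top$. By \eqref{eq:HS}, $\|\Sigma\|_F\log n=o(1)$. We may condition the noises in $A_{ik}$ and $B_{jk}$ to be at most $\sigma\log n$ in absolute value. They remain independent and centered, and probabilities and second moments change by at most $n^{-10}$. Then $\|V_k\|\le\mathsf P$.

Put $X_k=V_k-\mathbf m$, and let $n'=n-O(n^{1/4})$ be the number of these indices. Then
\[
\Bigl\|\sum_kV_k\Bigr\|^2=n'^2\|\mathbf m\|^2+2n'\sum_k\langle\mathbf m,X_k\rangle+\sum_k\|X_k\|^2+\sum_{k\ne l}\langle X_k,X_l\rangle .
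\]
With probability at least $1-n^{-4}$, Bernstein's inequality, Hoeffding's inequality and Lemma \ref{lem:U}, respectively, give
\begin{align*}
2\Bigl|\sum_k\langle\mathbf m,X_k\rangle\Bigr|&\le\frac n4\|\mathbf m\|^2+C\|\Sigma\|_F\log n+o(1),\\
\frac1n\sum_k\|X_k\|^2&=\E\|V_k\|^2-\|\mathbf m\|^2+o(1),\\
\frac1n\Bigl|\sum_{k\ne l}\langle X_k,X_l\rangle\Bigr|&\le C\|\Sigma\|_F\log n+o(1).
\end{align*}
With probability $1-o(1)$, all entries of $A$ and $B$ are bounded by $\mathsf P$. The omitted indices then change $n^{-1/2}\sum_kV_k$ by at most $\mathsf Pn^{-1/4}$. Consequently, with probability $1-o(1)$, for all $i,j>s$,
\[
\mathrm{cost}(i,j)\ge r_i+r_j+\int g^2\|\psi\|^2\dd\gamma+\frac n2\|\mathbf m\|^2-o(1),\qquad\mathrm{cost}(i,i)\le2r_i+o(1).
\]
The terms $r_i+r_j$ have the same sum under every assignment. Comparing $\pi$ with the identity and writing $g_i=a(Z_i,\cdot)-a(Z_{\pi(i)},\cdot)$, we obtain
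\begin{equation}\label{eq:excess}
\frac1n\sum_i\Bigl(\int g_i^2\|\phi_w\|^2\dd\gamma+\sqrt n\,\Bigl\|\int g_i\phi\dd\gamma\Bigr\|^2\Bigr)=o(1).
\end{equation}

\paragraph{Step 3: Rare and common points}
Let $p(z)=\int\bar\sk(z,z')\dd\gamma(z')$ and $h=\tau/(16\Lambda^2)$, so that $1/h\le\mathsf P$.

Suppose first that $p(z)\le h$. By \eqref{eq:Lam}, $\E f(\ell(z))\le\Lambda h$. Since $w=0$ implies $f>\tau/2$, we get $\P(w(\ell(z))=0)\le2\Lambda h/\tau$. For independent copies $\ell,\ell'$ of $\ell(z)$, the Cauchy-Schwarz inequality gives
\[
1-\|\phi_w(z)\|^2=\E\bigl[(1-w(\ell)w(\ell'))\,\sk(\ell,\ell')\bigr]\le(4\Lambda^2h/\tau)^{1/2}=\tfrac12 .
\]
By \eqref{eq:excess}, such points contribute $o(1)$ to $n^{-1}\sum_i\int g_i^2\dd\gamma$.

Suppose now that $p(z)>h$. The average of $g_i$ under the probability measure $\bar\sk(z,z')\dd\gamma(z')/p(z)$ equals $\langle\phi(z),\int g_i\phi\dd\gamma\rangle/p(z)$. Thus
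\[
g_i(z)^2\le\frac2{h^2}\Bigl\|\int g_i\phi\dd\gamma\Bigr\|^2+2\int(g_i(z)-g_i(z'))^2\,\frac{\bar\sk(z,z')}{p(z)}\dd\gamma(z').
\]
The first term averages to $o(1)$ over $i$, by \eqref{eq:excess}. Because $\pi$ is a permutation, $n^{-1}\sum_i(g_i(z)-g_i(z'))^2\le4\rho_n(z,z')^2$, where
\[
\rho_n(z,z')^2=\frac1n\sum_i(a(Z_i,z)-a(Z_i,z'))^2\le4 .
\]
Combining the two cases,
\begin{equation}\label{eq:rows}
\frac1n\sum_i\int g_i^2\dd\gamma\le o(1)+8\delta^2+\frac{32}h\iint\bar\sk\;1\{\rho_n>\delta\}\dd\gamma\dd\gamma .
\end{equation}

We bound the unconditional expectation of the last integral. If $\rho_a(z,z')<\delta/2$, then $\P(\rho_n>\delta)\le e^{-\delta^4n/C}$. Otherwise, the independence of the anchors and the inequality $1-\cos y\ge y^2/3$ on $[-2,2]$ give $\E\,\bar\sk(z,z')\le e^{-\lambda\delta^2s/12}$. Since $\Lambda^2\le e^{\lambda\delta^2s/25}$,
\[
h^{-1}e^{-\lambda\delta^2s/12}\le16(\log n)^{3-13/3}\to0 .
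\]
By Markov's inequality, the right-hand side of \eqref{eq:rows} is $8\delta^2+o(1)$ with probability $1-o(1)$.

\paragraph{Step 4: Selection}
Hoeffding's inequality, applied to all pairs of rows, turns \eqref{eq:rows} into
\[
\frac1{n^2}\sum_{i,k}(M_{ik}-M_{\pi(i)k})^2\le8\delta^2+o(1).
\]
Symmetry of $M$ and the triangle inequality give $\Delta(\pi)\le32\delta^2+o(1)=0.8\,\eps+o(1)$.

For any fixed permutation $\pi'$, given the points, the variables $A_{ij}-B_{\pi'(i)\pi'(j)}$ with $i<j$ are independent Gaussians of variance $2\sigma^2$. Bernstein's inequality and a union bound over all $n!$ permutations give
\[
\max_{\pi'}\Bigl|\frac1{n^2}\sum_{i\ne j}(A_{ij}-B_{\pi'(i)\pi'(j)})^2-\Delta(\pi')-2\sigma^2\Bigr|=O\bigl(\sqrt{\log n/n}\bigr)
\]
with probability $1-o(1)$. Hence $\Delta(\hat\pi)\le\Delta(\pi)+o(1)\le\eps$. \qed

\section{Lemmas}
\label{sec:lemmas}

Lemmas \ref{lem:phase}--\ref{lem:stable} are stated under the hypotheses of Theorem \ref{thm:main}, with $L^2\le|\omega|\le2L^8$. For a function $f$ on $\mathcal Z$, let $\sd(f)$ be the standard deviation of $f(Z)$.

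\begin{lemma}\label{lem:phase}
(i) For every bounded measurable $f$, the set of $z$ with $\sd(a(z,\cdot)-f)<\delta/4$ has measure at most $L/n$. The same holds for $b$.

(ii) If $|f|\le2$, $\sd(f)\ge\delta/4$ and $p\ge n/2$, then $\bigl|\E\exp\bigl(\ii\omega n^{-1/2}\sum_{l\le p}f(Z_l)\bigr)\bigr|\le n^{-10}$.
\end{lemma}

\begin{proof}
For (i), split the set into at most $5/\delta$ parts, on each of which $\bar a$ varies by at most $\delta/2$. Two points of one part are at $\rho_a$-distance less than $\delta$. By (S), the total measure is at most $5\kappa/(\delta n)\le L/n$.

For (ii), put $t=\omega/\sqrt n$, so that $|t|\le1/2$. Then
\[
|\E e^{\ii tf(Z)}|^2=\E\cos\bigl(t(f(Z)-f(Z'))\bigr)\le1-\tfrac23t^2\sd(f)^2 .
\]
The quantity in the statement is therefore at most $e^{-\omega^2\delta^2/96}\le n^{-10}$.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $D_k$, $k\le N$, be as in Step 1 of the proof of Theorem \ref{thm:main}. Let $I,T\subset[N]$ be fixed sets with $|T|\le n/4$. Suppose that $Y_k$ is a function of $Z_k$ and $(Z_l)_{l\in T}$, with $|Y_k|\le y$. Then
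\[
\E\Bigl|\sum_{k\in I}Y_ke^{\ii\omega D_k}\Bigr|^2\le4Ly^2|I| .
\]
\end{lemma}

\begin{proof}
Expand the square. The diagonal terms contribute at most $y^2|I|$. For $k\ne l$, condition on the points indexed by $T\cup\{k,l\}$. Up to a conditionally constant term, $D_k-D_l$ is $n^{-1/2}$ times the sum of $f=a(Z_k,\cdot)-a(Z_l,\cdot)$ over at least $n/2$ remaining points. By Lemma \ref{lem:phase}, the conditional expectation of this term has modulus at most $y^2n^{-10}$, except on an event of probability at most $L/n$. Summing over $k\ne l$ and using $|I|\le2n$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:stable}
For every $i$, $\ \E|S^A_i(\omega)-S^B_i(\omega)|^2\le CL\omega^2(\sigma^2+1/n)$.
\end{lemma}

\begin{proof}
Write the difference as $n^{-1/2}\sum_kY_k$, with $Y_k=A_{ik}e^{\ii\omega D^A_k}-B_{ik}e^{\ii\omega D^B_k}$. The term $k=i$ is at most $2/\sqrt n$ and may be dropped. Let $e=a-b$ and $\bar e=\bar a-\bar b$. We have
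\[
|Y_k|\le|e(Z_i,Z_k)|+\min\{2,\,|\omega|\,|D^A_k-D^B_k|\}.
\]
Let $i,k,l$ be distinct. Given $Z_i,Z_k,Z_l$, the difference $D^A_k-D^B_k$ equals $\sqrt n\,\bar e(Z_k)+O(n^{-1/2})$ plus a centered sum of variance at most $\E_Ze(Z_k,Z)^2$. Hence $\E[|Y_k|^2\mid Z_i,Z_k,Z_l]\le y_k$, where
\[
y_k:=Ce(Z_i,Z_k)^2+C\omega^2\bigl(\E_Ze(Z_k,Z)^2+\min\{1,n\bar e(Z_k)^2\}+1/n\bigr).
\]
This bound does not depend on $Z_l$, and (N) gives $\E y_k\le C\omega^2(\sigma^2+1/n)$.

Call $k,l$ close if $\sd(f-f')<\delta/4$ for some $f\in\{a(Z_k,\cdot),b(Z_k,\cdot)\}$ and $f'\in\{a(Z_l,\cdot),b(Z_l,\cdot)\}$. By Lemma \ref{lem:phase}(i), this event has probability at most $4L/n$ given $Z_i,Z_k$, and also given $Z_i,Z_l$.

The product $Y_k\overline{Y_l}$ has four terms. If $k,l$ are not close, Lemma \ref{lem:phase}(ii) bounds the conditional expectation of each by $n^{-10}$ in modulus. If they are close, use $|Y_kY_l|\le(|Y_k|^2+|Y_l|^2)/2$. This gives
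\[
|\E\,Y_k\overline{Y_l}|\le4n^{-10}+(4L/n)\,\E y_k .
\]
Sum over $k,l$, including the diagonal, and divide by $n$.
\end{proof}

The next lemma is an application of Esseen's method \cite{esseen}.

\begin{lemma}\label{lem:ball}
Let $v_1,\dots,v_N\in\R^k$, $T\subset[N]$ and $\alpha,\eps>0$. Suppose that $\sqrt k\|v_l\|\le\eps$ for $l\in T$, and that $\sum_{l\in T}\langle t,v_l\rangle^2\ge\alpha\|t\|^2$ for all $t$. Let $F$ be a uniform $m$-subset of $[N]$, with $0<p:=m/N\le1/2$. Then, for every $c\in\R^k$,
\[
\P\Bigl(\Bigl\|\sum_{l\in F}v_l-c\Bigr\|\le\eps\Bigr)\le(N+1)\Bigl(\frac{C\eps}{\sqrt{p\alpha}}\Bigr)^k .
\]
\end{lemma}

\begin{proof}
First include each index independently with probability $p$. Let $X$ be the resulting sum and $\varphi$ its characteristic function. Majorizing the indicator of a cube by a product of Fej\'er kernels gives
\[
\P(\|X-c\|\le\eps)\le(C\eps)^k\int_{[-1/\eps,1/\eps]^k}|\varphi(t)|\dd t .
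\]
On this cube, $|\langle t,v_l\rangle|\le1$ for $l\in T$. For $|y|\le1$,
\[
|1-p+pe^{\ii y}|^2=1-2p(1-p)(1-\cos y)\le e^{-py^2/3}.
\]
So $|\varphi(t)|\le e^{-p\alpha\|t\|^2/6}$, and the integral is at most $(C/\sqrt{p\alpha})^k$. Finally, condition on including exactly $m$ indices. This event has probability at least $1/(N+1)$, because $m$ is a mode of the binomial distribution.
\end{proof}

The last lemma is the exponential inequality of Gin\'e, Lata{\l}a and Zinn \cite{glz} for bounded degenerate $U$-statistics of order two, applied to the kernel $\langle x,y\rangle$.

\begin{lemma}\label{lem:U}
Let $X_1,\dots,X_n$ be i.i.d.\ centered vectors in a Euclidean space, with $\|X_k\|\le R$ and covariance $\Sigma$. For $t\ge1$, with probability at least $1-Ce^{-t}$,
\[
\Bigl|\sum_{k\ne l}\langle X_k,X_l\rangle\Bigr|\le C\bigl(n\|\Sigma\|_F\,t+\sqrt n\,R^2t^2\bigr).
\]
\end{lemma}

\end{document}
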